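# The Communication Complexity of Decentralized Convex Optimization under Arbitrary Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many communication rounds a network of $m$ agents needs to minimize an average of convex losses, with no smoothness or Lipschitz assumption. Let $R$ bound the initial distance to a solution. Let $\rho_j$ be the distance from that solution within which the losses exceed their linearizations by at most $2^j\varepsilon$ on average. Let $\mathcal N$ be the least positive integer $N$ such that

$$\sum_{j:\ \rho_j<R/\sqrt N}R^2/\rho_j^2\le N^2 .$$

For every growth profile and every connected graph of diameter $d_{\mathcal G}$, span methods need $\Omega(d_{\mathcal G}\mathcal N)$ rounds to reach accuracy $\varepsilon$. We give a line-search-free algorithm that uses $O(d_{\mathcal G}\mathcal N\sqrt{\log m})$ rounds and an optimal number of subgradient steps. For locally smooth losses, the leading term is accelerated and involves only the average curvature near the solution. Curvature elsewhere costs an additive term that grows like the square root of its logarithm and then saturates.

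## I. Introduction

Consider $m\ge2$ agents on a fixed undirected graph, who jointly solve

$$\min_{x\in\mathbb R^d} f(x):=\frac1m\sum_{i=1}^m f_i(x). \tag{P}$$

The convex loss $f_i$ is private to agent $i$, and messages travel only along edges. An $\varepsilon$-solution is a point $x$ with $f(x)-\min f\le\varepsilon$.

The complexity of (P) is well understood when one constant controls the losses on the whole space. Many losses, such as that of Poisson regression, have no such constant. Chen, Kuruzov and Scutari [1] treat *locally* smooth losses by adapting the stepsize to the observed curvature. They obtain $O(\widetilde L/\varepsilon)$ rounds in the convex case and $O\big(\frac{\widetilde\kappa}{1-\lambda_2(W)}\log\frac1\varepsilon\big)$ rounds under strong convexity. Here $W$ is the gossip matrix, and $\widetilde L,\widetilde\kappa$ are the smoothness constant and condition number on the convex hull of the trajectory.

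These constants depend on where the algorithm travels, and they can be arbitrarily larger than their values near the solution. This raises the question of which part of the geometry a decentralized method *must* pay for. We answer it for all convex losses, up to a factor $\sqrt{\log m}$.

### A. Literature review

Under **global** smoothness or Lipschitz continuity, lower bounds and optimal methods are given in [5]–[9]. Local steps are known to save communication in these classes [7], [9], [10].

For **decentralized** problems without global constants, the closest works are [1], which builds on the stepsize rule of [3], and its backtracking counterpart [2]. The paper [4] studies $(L_0,L_1)$-smooth losses. We know of no matching bounds on communication under local smoothness, or for general growth.

In **centralized** optimization, the normalized subgradient method depends only on the growth of the objective around a minimizer [11], [12, Sec. 3.2], [13]. Goujaud, Taylor and Dieuleveut [14] show that a quadratic upper bound at the minimizer does not permit acceleration. Running the normalized method over a spanning tree takes $O(d_{\mathcal G}R^2/\rho_0^2)$ rounds. This is the best earlier bound we know at our level of generality.

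### B. Main contributions

*1. A complexity law for every growth profile.* The minimax number of rounds lies between $\Omega(d_{\mathcal G}\mathcal N)$ and $O(d_{\mathcal G}\mathcal N\sqrt{\log m})$, and the minimax number of subgradient steps is $\Theta(R^2/\rho_0^2)$ (Theorems 1 and 4). One algorithm attains both upper bounds. Thus computation depends on a single scale of the losses, whereas communication depends on an $\ell_2$ sum over many scales.

*2. Locality.* The bounds use no information about the losses farther than $R/\sqrt{\mathcal N}$ from the solution. They do not depend on how much the agents' gradients differ at the solution, and they require no assumption that the iterates are bounded.

*3. The cost of local smoothness.* Suppose the losses have average smoothness constant $L_*$ on a ball of radius $r_*$ around the solution. Then $\mathcal N\asymp\sqrt{L_*R^2/\varepsilon}+R^2/r_*^2$, and both terms are necessary. Under strong convexity we obtain an accelerated linear rate (Theorem 2).

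*4. Adaptivity.* A variant that knows nothing about the profile loses only a doubly logarithmic factor in rounds, and only a constant factor under local smoothness (Theorem 3).

Unlike [1], our algorithms take $\varepsilon$ and $R$ as inputs, make several local steps per round, and average over a spanning tree. Numerical constants have not been optimized.

## II. Algorithm Design and Convergence Analysis

**Assumption 1 (Losses).** Each $f_i:\mathbb R^d\to\mathbb R$ is convex. The agents share a point $x^0$, and $f$ has a minimizer $x^*$ with $\|x^0-x^*\|\le R$.

**Assumption 2 (Network).** The graph $\mathcal G$ is undirected and connected, with diameter $d_{\mathcal G}$. A rooted breadth-first spanning tree has been set up.

In a *round*, neighbors exchange messages. In a *subgradient step*, each agent evaluates at most one subgradient of its own loss. On the tree, an average or a minimum over the agents takes at most $2d_{\mathcal G}$ rounds, with $O(d)$ numbers per message.

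Capital letters stack the agents' vectors as rows, and a bar denotes the average over agents. We write $\mathbb B(x,r)$ for a closed Euclidean ball, and set

$$\langle X,Y\rangle=\frac1m\sum_i\langle x_i,y_i\rangle,\qquad \|X\|_1=\frac1m\sum_i\|x_i\|,\qquad p=\lceil\log_2m\rceil .$$

### A. Measuring growth at the solution

Fix $g_i^*\in\partial f_i(x^*)$ with $\sum_ig_i^*=0$. Define

$$h_i(x)=f_i(x)-f_i(x^*)-\langle g_i^*,x-x^*\rangle\ge0,$$

$$\omega_i(r)=\max_{\mathbb B(x^*,r)}h_i,\qquad \omega_f=\frac1m\sum_i\omega_i .$$

Note that $\frac1m\sum_ih_i(x)=f(x)-f(x^*)$.

A *profile* is a convex, lower semicontinuous function $\omega:[0,\infty)\to[0,\infty]$ that vanishes at $0$ and is finite near $0$. The class $\mathcal F(\omega,R)$ consists of the instances satisfying Assumption 1 and $\omega_f\le\omega$ on $[0,R]$. Every instance belongs to such a class, since $\omega_f$ is itself a profile. Set

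$$\rho_j=\sup\{r:\omega(r)\le2^j\varepsilon\},\qquad j=0,1,\dots,$$

$$\mathcal N=\min\Big\{N\in\mathbb Z_{\ge1}:\ \sum_{j:\ \rho_j<R/\sqrt N}\frac{R^2}{\rho_j^2}\le N^2\Big\}. \tag{1}$$

We assume $\rho_0<R$, since otherwise $x^0$ is already an $\varepsilon$-solution. Convexity of $\omega$ and (1) give

$$\rho_j\le\rho_{j+1}\le2\rho_j,\qquad R/\rho_0\le\mathcal N\le\lceil R^2/\rho_0^2\rceil. \tag{2}$$

Here are three examples. In the last two, $r_*\le R$. In the last, also $\varepsilon\le L_*r_*^2$ and $\widetilde L\ge2L_*$.

| | Profile $\omega(r)$ | Order of $\mathcal N$ |
|---|---|---|
| (i) | $Lr^q$, with $q\ge1$ | $\min\{\sqrt q\,n,\ n^2\}$, where $n=R(L/\varepsilon)^{1/q}$ |
| (ii) | $\frac{L_*}2r^2$ for $r\le r_*$, and $\infty$ beyond | $\sqrt{L_*R^2/\varepsilon}+R^2/r_*^2$ |
| (iii) | $\frac{L_*}2r^2+\frac{\widetilde L}2(r-r_*)_+^2$ | $\sqrt{L_*R^2/\varepsilon}+\frac R{r_*}\min\Big\{\sqrt{\log(\widetilde L/L_*)},\ \frac R{r_*}\Big\}$ |

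In (i), $\rho_j=2^{j/q}\rho_0$. In (ii), $\rho_j=\min\{\sqrt{2^{j+1}\varepsilon/L_*},r_*\}$, so the sum in (1) diverges unless $R/\sqrt N\le r_*$. In (iii), the radii grow geometrically, apart from $\Theta(\log(\widetilde L/L_*))$ of them that lie in $[r_*,3r_*]$.

Profile (ii) applies when each $\nabla f_i$ is $L_i$-Lipschitz on $\mathbb B(x^*,r_*)$ and $\frac1m\sum_iL_i\le L_*$. We call such instances *$(L_*,r_*)$-smooth*. Profile (iii) applies if the gradients are also $\widetilde L$-Lipschitz on $\mathbb B(x^*,R)$.

For Poisson regression with features of norm at most $a$, one may take $r_*=1/a$ and $L_i=e\|\nabla^2f_i(x^*)\|$. The smoothness constant on $\mathbb B(x^*,R)$ can be larger by a factor of order $e^{aR}$.

### B. A descent inequality for arbitrary convex losses

Fix an integer $N\ge1$ and let $\nu=R/\sqrt N$. The agents keep a common point $z$, private running averages $x_i$, and their total weight $A\ge0$. Progress is measured by

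$$\Phi=\frac12\|z-x^*\|^2+\frac Am\sum_ih_i(x_i)\ge0 .$$

To reach accuracy $\omega_f(r)$, the normalized subgradient method takes steps of length about $r$. We use local computation to allow steps of length about $\nu$, even when $r\ll\nu$.

Given $T>0$, let $\mathsf g_i(u)$ denote a subgradient of $f_i$ at $(Ax_i+Tu)/(A+T)$. Each of the following two procedures produces a common center $c$ and private vectors $u_i,g_i,y_i$.

**Local probe**, given $0<r\le\nu$ and multipliers $y_i$. Set $c=z-\nu\bar y/\|\bar y\|$, or $c=z$ if $\bar y=0$. Let $K=\lceil256\nu^2/r^2\rceil$ and $\ell=4\nu/\sqrt K$. Starting from $u^1=c$, agent $i$ computes, for $t=1,\dots,K$,

$$v^t=\mathsf g_i(u^t)-y_i,\qquad u^{t+1}=\operatorname{proj}_{\mathbb B(c,4\nu)}\big(u^t-\ell v^t/\|v^t\|\big).$$

It returns the averages $u_i$ of the $u^t$ and $g_i$ of the $\mathsf g_i(u^t)$, with weights proportional to $1/\|v^t\|$. If some $v^t=0$, it stops and puts all the weight on that index.

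**Direct probe**, given $r=\nu$ and offsets $\beta_i$. Set $c=z$, $u_i=z-\beta_i$, and $y_i=g_i=\mathsf g_i(u_i)$.

Querying at running averages comes from [16], [17], and inverse-norm weights appear in [15]. Minimization over balls is used for a different kind of acceleration in [19].

After either probe, we update

$$z^+=z-\alpha\bar g,\qquad x_i^+=\frac{Ax_i+\alpha u_i}{A+\alpha},\qquad A^+=A+\alpha. \tag{3}$$

**Lemma 1.** For either probe and any $0<\alpha\le\min\{T,\nu/(2\|\bar g\|)\}$,

$$\Phi^+-\Phi+\frac{\alpha r}2\|Y-G^*\|_1+\frac{\alpha\nu}4\|\bar g\|\le\alpha\omega_f(r)+\alpha\langle Y-G^*,U-\mathbf 1c^\top\rangle. \tag{4}$$

*Proof.* See Appendix A.

The multiplier error enters the left side of (4) to the first power. It can therefore absorb a displacement of each agent by a fraction of $r$, however steep the losses are.

### C. Multiplier updates and stepsize selection

It remains to control the last term of (4). Each agent accumulates its displacements in a vector $e_i$ and corrects its multiplier by the gradient of a potential of $e_i$, as in dual averaging [18]. Our potential is the barrier

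$$\psi(e)=\gamma\,\theta(e)^{-p},\qquad \theta(e)=1-\|e\|^2/b^2,\qquad \|e\|<b. \tag{5}$$

The algorithm runs in stages whose total weights first grow and then shrink geometrically. The growing stages learn the multipliers. The shrinking stages remove the disagreement among the $x_i$.

**Algorithm 1**

**Data:** $x^0,R,\varepsilon,N$, and radii $0<r_0\le\dots\le r_J=\nu$.

Initialize $z=w=x_i=x^0$ and $A=0$. For $s=-J,\dots,J$, run the following stage.

**(S.0) Setup.** With $j=|s|$, set

$$r=r_j,\qquad T=\frac{4^{-j}R^2}{\varepsilon},\qquad b=\frac{rT}{48},\qquad \gamma=\frac{\nu^4}{4r^2}.$$

Set $\beta_i=A(x_i-w)/T$, $e_i=0$ and $\tau=T$. Repeat (S.1)–(S.3) until $\tau=0$.

**(S.1) Probe.** If $j=J$, use the direct probe. Otherwise use the local probe with $y_i=\hat y_i-\nabla\psi(e_i)$.

**(S.2) Stepsize.** With $\theta_{\min}=\min_i\theta(e_i)$, set

$$\alpha=\min\Big\{\tau,\ \frac{\nu}{2\|\bar g\|},\ \frac{\theta_{\min}T}{2700\,pK}\Big\}. \tag{6}$$

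Omit the third entry if $j=J$.

**(S.3) Update.** Set $w\leftarrow(Aw+\alpha c)/(A+\alpha)$ and then apply (3). Set $e_i\leftarrow e_i+\alpha(u_i-c+\beta_i)$ and $\tau\leftarrow\tau-\alpha$.

**(S.4) End of stage.** Set $\hat y_i\leftarrow T^{-1}\sum\alpha y_i$, summing over the iterations of the stage.

**Output:** $w$.

An iteration needs two vector averages and one scalar minimum, so it costs $O(d_{\mathcal G})$ rounds. No function values are used.

Let $\sigma_s$ be the value of $rT$ in stage $s$. At the start of that stage, define the Lyapunov function

$$V_s=\Phi+\frac{\sigma_s}{16}\|\hat Y-G^*\|_1 .$$

The second term is omitted when $|s|=J$, and $V_{J+1}$ denotes the final value of $\Phi$.

**Lemma 2.** Suppose $r_{j+1}\le2r_j$ for all $j<J$. Then $\|e_i\|<b$ throughout, and every completed stage satisfies

$$V_{s+1}+\sum\alpha\Big(\frac\nu4\|\bar g\|+\frac r{48}\|Y-\hat Y\|_1\Big)\le V_s+T\omega_f(r)+\gamma. \tag{7}$$

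The sum runs over the iterations of the stage, and the terms involving $\hat Y$ and $\gamma$ are omitted when $|s|=J$. Without $V_{s+1}$, the inequality holds for every initial segment of a stage. After the last stage, $x_i=w$ for all $i$.

*Proof.* See Appendix B.

### D. Convergence guarantees

**Assumption 3 (Radii).** The radii satisfy $r_j\le r_{j+1}\le2r_j$ for $j<J$, $\omega_f(r_j)\le2^j\varepsilon$ for $j\le J$, and

$$S:=\sum_{j<J}\nu^2/r_j^2\le N .$$

*1) Convex losses.*

**Theorem 1 (upper bound).** Let Assumptions 1 and 2 hold.

**(a)** Under Assumption 3, Algorithm 1 stops after at most $C_0(N+pS)$ iterations, where $C_0$ is a universal constant. Its output is a $4\varepsilon$-solution.

**(b)** For every profile $\omega$, the parameters can be chosen so that, on every instance in $\mathcal F(\omega,R)$, all agents obtain the same $\varepsilon$-solution within

$$O\big(d_{\mathcal G}\,\mathcal N\sqrt{\log m}\big)\ \text{rounds}\quad\text{and}\quad O\big(R^2/\rho_0^2\big)\ \text{subgradient steps}.$$

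*Proof.* See Appendix C.

For $(L_*,r_*)$-smooth losses, the bound on rounds is

$$O\Big(d_{\mathcal G}\sqrt{\log m}\,\Big(\sqrt{L_*R^2/\varepsilon}+R^2/r_*^2\Big)\Big). \tag{8}$$

Compared with the $O(\widetilde L/\varepsilon)$ bound of [1], the dependence on $\varepsilon$ is accelerated and $\widetilde L$ does not appear.

*2) Strongly convex objective.* Only the average $f$ needs to grow quadratically.

**Theorem 2 (linear convergence).** Let Assumptions 1 and 2 hold. Suppose the instance is $(L_*,r_*)$-smooth and $f(x)-f(x^*)\ge\frac\mu2\|x-x^*\|^2$ for all $x$, with known constants. Set $\kappa_*=L_*/\mu$. For $0<\delta\le R/2$, restarting Algorithm 1 gives $\|w-x^*\|\le\delta$ within

$$O\Big(d_{\mathcal G}\sqrt{\log m}\,\Big(\sqrt{\kappa_*}\log\frac R\delta+\frac{R^2}{r_*^2}\Big)\Big)$$

rounds and $O\big(\kappa_*\log(R/\delta)+R^2/r_*^2\big)$ subgradient steps.

*Proof.* See Appendix C.

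## III. Beyond a Known Profile

The radii used in Theorem 1(b) depend on $\omega$. A single schedule nearly matches them for all profiles at once.

**Algorithm 2.** For $N=1,2,4,\dots$, run Algorithm 1 from $x^0$ with

$$r_j=\nu\min\Big\{1,\ 2\sqrt{p(j+2)/N}\,\ln(j+2)\Big\},$$

where $J$ is the first index with $r_J=\nu$. Abandon a run if it exceeds $2C_0N$ iterations. Keep the output of the latest completed run.

**Theorem 3 (unknown profile).** Let Assumption 2 hold, let the instance belong to $\mathcal F(\omega,R)$, and let $J_*$ be the number of indices with $\rho_j<R/\sqrt{\mathcal N}$. After

$$O\big(d_{\mathcal G}\,\mathcal N\sqrt{\log m}\,\log(J_*+2)\big)$$

rounds, and at all later times, Algorithm 2 holds a $4\varepsilon$-solution. On $(L_*,r_*)$-smooth instances, the number of rounds in (8) suffices.

*Proof.* See Appendix D.

We always have $J_*\le\mathcal N$ and $J_*\le\lceil\log_2(\omega(R)/\varepsilon)\rceil$. The extra factor is thus at most doubly logarithmic in the range of the losses.

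## IV. Lower Bounds

We use a span model in the style of [5]–[7], with $x^0=0$. Each agent holds a linear subspace, initially $\{0\}$. A subgradient step enlarges it by the gradient of the agent's loss at one of its points. A round enlarges it by the subspaces of the neighbors. The output lies in the sum of all the subspaces.

Coefficients and message sizes are unrestricted. In particular, function values and global scalar averages are free. The model contains Algorithms 1 and 2, and both algorithms of [1] when started at zero.

**Theorem 4 (lower bounds).** Fix a profile $\omega$, numbers $R,\varepsilon>0$, and a connected graph. Each of the following bounds holds for every span method that finds an $\varepsilon$-solution, on some instance in $\mathcal F(\omega,R)$ of suitable dimension whose losses have Lipschitz gradients.

**(a)** The number of rounds is at least $d_{\mathcal G}\big(\lfloor(\mathcal N-1)/4096\rfloor-1\big)$, however many subgradient steps are used.

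**(b)** The number of subgradient steps is at least $\lfloor R^2/(16\rho_0^2)\rfloor$, however many rounds are used.

**(c)** For profile (ii) with $r_*\le R/9$, bounds (a) and (b) hold, with other universal constants, on instances that are $(L_*,r_*)$-smooth.

*Proof.* See Appendix E.

Part (b) adapts the classical construction in [12, Sec. 3.2]. Part (a) splits a chain between two distant agents, as in [5], [6]. The new feature is that the chain has one block for each scale $\rho_j$. Each block forces a constant fraction of its input amplitude onto the next, so the difficulties of the scales add up.

Whether the factor $\sqrt{\log m}$ between Theorems 1 and 4 can be removed remains open.

## Appendix A. Proof of Lemma 1

Define the convex function

$$\phi_i(u)=\frac1T\Big[(A+T)\,h_i\Big(\frac{Ax_i+Tu}{A+T}\Big)-Ah_i(x_i)\Big].$$

Then $\phi_i\le h_i$ and $\mathsf g_i(u)-g_i^*\in\partial\phi_i(u)$. The perspective of $h_i$ is convex, so for $0<\alpha\le T$,

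$$A^+h_i(x_i^+)-Ah_i(x_i)\le\alpha\phi_i(u_i). \tag{9}$$

Apply the subgradient inequality at $u$ to the points of $\mathbb B(x^*,r)$, where $\phi_i\le\omega_i(r)$, and maximize over that ball. This gives

$$\phi_i(u)+r\|\mathsf g_i(u)-g_i^*\|\le\omega_i(r)+\langle\mathsf g_i(u)-g_i^*,u-x^*\rangle. \tag{10}$$

We claim that both probes satisfy

$$\frac1m\sum_i\phi_i(u_i)+\frac r2\|Y-G^*\|_1+\frac\nu2\|\bar g\|\le\omega_f(r)+\langle\bar g,z-x^*\rangle+\langle Y-G^*,U-\mathbf 1c^\top\rangle. \tag{11}$$

*Direct probe.* Average (10) over $i$, with $u=u_i$. Then (11) follows from $r=\nu$, $c=z$, $\sum_ig_i^*=0$ and $\|\bar g\|\le\|Y-G^*\|_1$.

*Local probe.* Fix $i$, and let $\mathbb E$ denote the weighted average over $t$. Nonexpansiveness of the projection gives, for every $u\in\mathbb B(c,4\nu)$,

$$\sum_t\frac{\langle v^t,u^t-u\rangle}{\|v^t\|}\le\frac{16\nu^2}{2\ell}+\frac{K\ell}2=K\ell .$$

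Divide by $\sum_t1/\|v^t\|$ and maximize over $u$:

$$\mathbb E\langle v^t,u^t-c\rangle+4\nu\|g_i-y_i\|\le\ell\,\mathbb E\|v^t\|. \tag{12}$$

If some $v^t=0$, both sides of (12) vanish, so it still holds.

Let $a=\mathbb E\|\mathsf g_i(u^t)-g_i^*\|$ and $\eta=\|y_i-g_i^*\|$. Then $\mathbb E\|v^t\|\le a+\eta$ and $a\ge\eta-\|g_i-y_i\|$. Since $\ell\le r/4$ and $r\le\nu$,

$$ra-\ell\,\mathbb E\|v^t\|+4\nu\|g_i-y_i\|\ge\frac r2\eta+3\nu\|g_i-y_i\|. \tag{13}$$

Moreover,

$$\mathbb E\langle\mathsf g_i(u^t)-g_i^*,u^t-x^*\rangle=\mathbb E\langle v^t,u^t-c\rangle+\langle g_i-g_i^*,c-x^*\rangle+\langle y_i-g_i^*,u_i-c\rangle .$$

Average (10) over $t$, and use this identity, Jensen's inequality, (12) and (13):

$$\phi_i(u_i)+\frac r2\|y_i-g_i^*\|+3\nu\|g_i-y_i\|\le\omega_i(r)+\langle g_i-g_i^*,c-x^*\rangle+\langle y_i-g_i^*,u_i-c\rangle .$$

Now average over $i$. The choice of $c$ gives

$$\langle\bar g,c-z\rangle\le-\nu\|\bar y\|+\nu\|\bar g-\bar y\|\le-\nu\|\bar g\|+2\nu\|G-Y\|_1,$$

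and (11) follows.

Finally, $\alpha\|\bar g\|\le\nu/2$ implies

$$\alpha\langle\bar g,z-x^*\rangle\le\tfrac12\|z-x^*\|^2-\tfrac12\|z^+-x^*\|^2+\tfrac{\alpha\nu}4\|\bar g\| .$$

Multiplying (11) by $\alpha$ and using this bound and (9) proves (4). ∎

## Appendix B. Proof of Lemma 2

**Lemma 3 (barrier estimate).** Let $M(e)=\|\nabla\psi(e)\|+\gamma/b$. If $\|e\|<b$ and $\|\xi\|\le b\theta(e)/(24p)$, then $\|e+\xi\|<b$ and

$$\psi(e+\xi)\le\psi(e)+\langle\nabla\psi(e),\xi\rangle+\frac{12p}{b\theta(e)}M(e)\|\xi\|^2 .$$

*Proof.* Differentiating (5),

$$\nabla\psi=\frac{2p\psi}{b^2\theta}\,e,\qquad \nabla^2\psi=\frac{2p\psi}{b^2\theta}I+\frac{4p(p+1)\psi}{b^4\theta^2}ee^\top .$$

Convexity gives $\psi\le\gamma+\langle\nabla\psi,e\rangle\le bM$. Hence $\|\nabla^2\psi\|\le6pM/(b\theta)$.

Since $b-\|e\|\ge b\theta(e)/2$, the segment $[e,e+\xi]$ stays in the open ball. On this segment, $\theta\ge\theta(e)-2\|\xi\|/b\ge\theta(e)/2$. Grönwall's inequality then gives $M\le\exp(1/2)M(e)\le2M(e)$ on the segment. The Hessian there has norm at most $24pM(e)/(b\theta(e))$, and Taylor's formula completes the proof. ∎

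*Invariants.* Each iteration changes $A(x_i-w)$ by $\alpha(u_i-c)$. The stepsizes of a stage sum to $T$, so at the end of the stage

$$e_i=A(x_i-w). \tag{14}$$

In a direct stage $e_i$ stays zero. This proves the last assertion of Lemma 2.

We show by induction that $\|\beta_i\|\le r/8$ and $\|e_i\|<b$. In the first stage $\beta_i=0$. Consecutive values of $\sigma_s$ differ by a factor of at most $4$. Thus (14), applied to the preceding stage, gives $\|\beta_i\|\le\sigma_{s-1}/(48T)\le r/12$.

In a local stage, the increment $\xi_i=e_i^+-e_i$ therefore has norm at most $5\alpha\nu$. From (6), $K\ge256\nu^2/r^2$ and $rT=48b$, we get

$$\|\xi_i\|\le\frac{b\theta_{\min}}{24p},\qquad \frac{12p\|\xi_i\|^2}{b\theta_{\min}}\le\frac{300p\alpha^2\nu^2}{b\theta_{\min}}\le\frac{\alpha r}{48}. \tag{15}$$

Lemma 3 gives $\|e_i^+\|<b$, which completes the induction.

*Descent.* Substitute $\alpha(u_i-c)=\xi_i-\alpha\beta_i$ in (4):

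$$\Phi^+-\Phi+\frac{3\alpha r}8\|Y-G^*\|_1+\frac{\alpha\nu}4\|\bar g\|\le\alpha\omega_f(r)+\langle Y-G^*,E^+-E\rangle. \tag{16}$$

In a direct stage the last term is zero. In a local stage, put $\Psi(E)=\frac1m\sum_i\psi(e_i)$ and $\zeta=\|\hat Y-G^*\|_1$. By Lemma 3 and (15), the last term of (16) is at most

$$\langle\hat Y-G^*,E^+-E\rangle+\Psi(E)-\Psi(E^+)+\frac{\alpha r}{48}\Big(\|Y-\hat Y\|_1+\frac\gamma b\Big).$$

Add $\frac{\alpha r}{48}\|Y-\hat Y\|_1$ to both sides of (16), and use $\|Y-\hat Y\|_1\le\|Y-G^*\|_1+\zeta$ on the right. Then sum over any initial segment of the stage. The terms in $\Psi$ have a nonpositive sum, because $E$ starts at the minimizer $0$ of $\Psi$. The inner products sum to at most $b\zeta$. Since $\frac38-\frac1{24}\ge\frac14$ and $b+\frac{rT}{24}=\frac{\sigma_s}{16}$, we obtain

$$\Phi_{\rm end}+\frac r4\sum\alpha\|Y-G^*\|_1+\sum\alpha\Big(\frac\nu4\|\bar g\|+\frac r{48}\|Y-\hat Y\|_1\Big)\le V_s+T\omega_f(r)+\gamma .$$

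The same holds in a direct stage, with the stated omissions.

For a completed stage, Jensen's inequality shows that the second term on the left is at least $\frac{\sigma_s}4\|\hat Y_{\rm new}-G^*\|_1$. For $s<J$ we have $\sigma_s/4\ge\sigma_{s+1}/16$, and for $s=J$ the term can be dropped. This proves (7). ∎

## Appendix C. Proofs of Theorems 1 and 2

*Proof of Theorem 1(a).* We have $V_{-J}\le R^2/2$. By Assumption 3, the terms $T\omega_f(r)$ sum to at most $R^2\sum_s2^{-|s|}\le3R^2$. The terms $\gamma$ sum to $\nu^2S/2\le R^2/2$. Summing (7) shows that, at any time,

$$\sum_{\text{iterations so far}}\alpha\Big(\frac\nu4\|\bar g\|+\frac r{48}\|Y-\hat Y\|_1\Big)\le4R^2=4N\nu^2. \tag{17}$$

We count the iterations according to the entry that attains the minimum in (6).

- *First entry.* This happens at most once per stage, so at most $2J+1\le2S+1$ times.
- *Second entry.* The iteration contributes at least $\nu^2/8$ to (17). There are at most $32N$ such iterations.
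- *Third entry, with $\theta_{\min}\ge1/2$.* There are at most $5400pK$ such iterations per stage, and $K\le257\nu^2/r^2$. Their total is $O(pS)$.
- *Third entry, with $\theta_{\min}<1/2$.* The agent attaining $\theta_{\min}$ has $\|e_i\|\ge b/2$. Since $2^p\ge m$,
$$\|Y-\hat Y\|_1\ge\frac{p\gamma}{mb}\,\theta_{\min}^{-p-1}\ge\frac{p\gamma}{b\theta_{\min}} .$$
The iteration contributes at least $\gamma/(2700K)=\Omega(\nu^2)$ to (17). There are $O(N)$ such iterations.

The algorithm therefore stops after $O(N+pS)$ iterations. At that point $\Phi\le4R^2$, $A\ge R^2/\varepsilon$, and $x_i=w$ for all $i$. Hence $f(w)-f(x^*)\le\Phi/A\le4\varepsilon$. ∎

*Proof of Theorem 1(b).* Take

$$N=\big\lceil\min\{\sqrt p\,\mathcal N,\ R^2/\rho_0^2\}\big\rceil,\qquad r_j=\min\{\rho_j,\nu\},$$

and let $J$ be the first index with $r_J=\nu$.

If $N\ge R^2/\rho_0^2$, then $J=S=0$. Otherwise $N\ge\sqrt p\,\mathcal N$, and (1) shows that $J$ is finite and $S\le\mathcal N^2/N\le N/p$. In both cases Assumption 3 holds, and there are $O(N)$ iterations. Each takes $O(\nu^2/r_0^2)$ subgradient steps, for a total of $O(R^2/r_0^2)=O(R^2/\rho_0^2)$.

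To reach accuracy $\varepsilon$, apply this with $\varepsilon/4$. The list of radii gains two initial entries, which are at least $\rho_0/4$ and $\rho_0/2$. By (2), the sum in (1) grows by at most $20\mathcal N^2$. So $\mathcal N$ grows by a factor of at most $5$. ∎

*Proof of Theorem 2.* In run $t=0,1,\dots$, start from the previous output and apply Theorem 1(b) with profile (ii), $R_t=2^{-t}R$ and $\varepsilon_t=\mu R_t^2/8$. Quadratic growth puts the new output within $R_t/2$ of $x^*$. In this run,

$$\mathcal N=O\big(\sqrt{\kappa_*}+R_t^2/r_*^2\big),\qquad R_t^2/\rho_0^2=O\big(\kappa_*+R_t^2/r_*^2\big).$$

Summing over $\lceil\log_2(R/\delta)\rceil$ runs gives the result. ∎

## Appendix D. Proof of Theorem 3

The radii of Algorithm 2 satisfy $r_j\le r_{j+1}\le2r_j$ and

$$pS\le\frac N4\sum_{k\ge2}\frac1{k\ln^2k}\le N .$$

By Theorem 1(a), a run completes and returns a $4\varepsilon$-solution whenever $r_j\le\rho_j$ for all $j$.

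Suppose $N\ge3\sqrt p\,\mathcal N\ln(J_*+2)$. For $j\ge J_*$, we have $r_j\le\nu\le R/\sqrt{\mathcal N}\le\rho_j$. For $j<J_*$, monotonicity of the $\rho_j$ and (1) give $(j+1)R^2/\rho_j^2\le\mathcal N^2$. Hence

$$r_j\le\frac{2R\sqrt{p(j+2)}\,\ln(j+2)}N\le\frac{R\sqrt{j+1}}{\mathcal N}\le\rho_j .$$

So every run with such an $N$ succeeds. The iteration budgets double from run to run, which gives the bound on rounds.

For profile (ii), note that $2^{-j/2}\sqrt{j+2}\,\ln(j+2)$ is bounded. Thus $r_j\le\rho_j$ for all $j$ once $N\ge R^2/r_*^2$ and $N\ge C\sqrt{pL_*R^2/\varepsilon}$, for a universal constant $C$. ∎

## Appendix E. Proof of Theorem 4

In this appendix, subscripts on $x$ denote coordinates, and $\mathbb R^k$ denotes the span of the first $k$ coordinate vectors.

We smooth a nonnegative Lipschitz convex function $H$ by its Moreau envelope $\widetilde H$. The envelope has a Lipschitz gradient. For a small enough parameter, it satisfies $\max\{0,H-\varepsilon/2\}\le\widetilde H\le H$.

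### Part (a)

*Construction.* Let $N=\mathcal N-1$ and $n=\lfloor N/4096\rfloor$. We may assume $n\ge2$. Set $\nu=R/\sqrt N$ and $a=64\nu$. Minimality in (1) gives $\sum_{\rho_j<\nu}\nu^2/\rho_j^2>N$, and therefore

$$\sum_{\rho_j<\nu}\lfloor\nu^2/\rho_j^2\rfloor>N/2\ge n .$$

So we can choose integers $k_0,\dots,k_q$ with $1\le k_j\le\nu^2/\rho_j^2$ and sum $n$. Put $l_0=0$ and $l_{j+1}=l_j+k_j$.

On $\mathbb R^n$, with the convention $x_0=a$, define for each parity $e\in\{0,1\}$

$$\varphi_{j,e}(x)=\sqrt{k_j}\Bigg(\sum_{\substack{l_j<l\le l_{j+1}\\ l\equiv e\ (\mathrm{mod}\ 2)}}(x_{l-1}-x_l)^2\Bigg)^{1/2}-\frac{x_{l_j}}8,$$

$$H_e(x)=\max\Big\{0,\ \max_{j\le q}\frac{32\cdot2^j\varepsilon}{a}\,\varphi_{j,e}(x)\Big\}.$$

Give the losses $\frac m2\widetilde H_0$ and $\frac m2\widetilde H_1$ to two agents at distance $d_{\mathcal G}$. All other losses are zero.

*Membership in the class.* Let $x^*=a\mathbf 1$, so that $\|x^*\|\le R$. Differences of one parity involve disjoint pairs of coordinates. Hence

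$$\varphi_{j,e}(x^*+u)\le\Big(\sqrt{2k_j}+\frac18\Big)\|u\|-\frac a8\le\frac a{32}\Big(\frac{\|u\|}{\rho_j}-4\Big).$$

The $j$th term of $H_e(x^*+u)$ is thus at most $2^j\varepsilon(\|u\|/\rho_j-4)$. This is negative for $\|u\|\le\rho_j$. For $\|u\|>\rho_j$, convexity of $\omega$ gives

$$\omega(\|u\|)\ge2^j\varepsilon\|u\|/\rho_j. \tag{18}$$

Therefore $0\le\widetilde H_e(x^*+u)\le\omega(\|u\|)$ for all $u$. It follows that $x^*$ minimizes every loss, that $\min f=0$, and that $\omega_f\le\omega$.

*Every $\varepsilon$-solution has $x_n>0$.* If $f(x)\le\varepsilon$, then $H_0(x),H_1(x)\le4\varepsilon$. Hence $\varphi_{j,e}(x)\le2^{-j}a/8$ for all $j$ and $e$. By Cauchy–Schwarz,

$$x_{l_j}-x_{l_{j+1}}\le\sum_{e\in\{0,1\}}\Big(\varphi_{j,e}(x)+\frac{x_{l_j}}8\Big)\le\frac{2^{-j}a}4+\frac{x_{l_j}}4 .$$

Starting from $x_0=a$, induction gives $x_{l_j}\ge2^{-j}a$ for all $j\le q+1$. In particular $x_n>0$.

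*Reaching coordinate $n$ is slow.* Let $k\equiv e\pmod2$. Setting all coordinates after $k$ to zero does not increase $H_e$. Indeed, $H_e$ does not contain the difference $x_k-x_{k+1}$. So $\varphi_{j,e}$ does not increase if $l_j\le k$, and it becomes zero if $l_j>k$. Consequently the proximal map of $H_e$ preserves $\mathbb R^k$, and so does $\nabla\widetilde H_e$.

Only the agent of parity $l$ can therefore leave $\mathbb R^{l-1}$ by a subgradient step. For $l\ge2$, it must first hold a vector outside $\mathbb R^{l-2}$. Such a vector can originate only at the other active agent, and takes $d_{\mathcal G}$ rounds to arrive. Leaving $\mathbb R^{n-1}$ thus requires at least $(n-1)d_{\mathcal G}$ rounds. ∎

### Part (b)

Let $n=\lfloor R^2/(16\rho_0^2)\rfloor$, which we may assume positive. Choose $3\rho_0\ge a_1>\dots>a_n\ge2\rho_0$, and give every agent the envelope of

$$H(x)=\frac\varepsilon{\rho_0}\max_{l\le n}(a_l-x_l)_+ .$$

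For $x^*=4\rho_0\mathbf 1$, we have $\|x^*\|\le R$ and $H(x^*+u)\le\varepsilon(\|u\|/\rho_0-1)_+$. By (18), the instance belongs to $\mathcal F(\omega,R)$.

Within a fixed small distance of $\mathbb R^k$, the function $H$ depends only on the first $k+1$ coordinates. For a small enough envelope parameter, $\nabla\widetilde H$ therefore maps $\mathbb R^k$ into $\mathbb R^{k+1}$. After fewer than $n$ subgradient steps, the output has $x_n=0$, and so $f(x)\ge3\varepsilon/2$. ∎

### Part (c)

It suffices to prove each term of the two bounds separately. For the term $R^2/r_*^2$, apply (a) and (b) to the profile that is $0$ on $[0,r_*]$ and infinite beyond. The resulting losses vanish on $\mathbb B(x^*,r_*)$.

For the terms involving $L_*$, take the instances of (a) and (b) for the profile $L_*r^2/4$ and radius $R'=R/\sqrt2$. Each loss $h$ satisfies $0\le h(x)\le\frac L2\|x-x^*\|^2$, with constants $L$ whose average is $L_*/2$. Add a coordinate $t$. Replace each nonzero $h$ by the largest convex function $\hat h$ that lies below both

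$$Q(x,t)=\tfrac L2\big(\|x-x^*\|^2+(t-R')^2\big)\qquad\text{and}\qquad P(x,t)=h(x)+\tfrac L2t^2 .$$

The conjugate $\hat h^*=\max\{Q^*,P^*\}$ is strongly convex, so $\hat h$ has a Lipschitz gradient. Also $h(x)\le\hat h(x,t)\le P(x,t)$. On the hyperplane $t=0$, the value of $\hat h$ is therefore $h(x)$ and its gradient is $(\nabla h(x),0)$. Span methods never leave this hyperplane, so the lower bounds persist. The minimum value is still $0$, attained at $(x^*,R')$, which has norm at most $R$.

It remains to show that $\hat h$ is $2L$-smooth on the ball of radius $R'/6\ge R/9$ around this minimizer. Move the minimizer to the origin, take $\|v\|\le R'/6$, and let $\pi=\nabla\hat h(v)$. From $\langle\pi,v\rangle\ge\hat h^*(\pi)\ge\|\pi\|^2/(2L)$ we get $\|\pi\|\le2L\|v\|$.

The point $\pi$ minimizes $\max\{Q^*,P^*\}-\langle\cdot,v\rangle$. Hence, for some $\lambda\in[0,1]$, it minimizes

$$(1-\lambda)Q^*+\lambda P^*-\langle\cdot,v\rangle$$

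over $\operatorname{dom}P^*$, with the same minimum value. The last coordinate is unconstrained, and optimality in it gives $v_t=\pi_t/L-\lambda R'$. Thus $\lambda\le3\|v\|/R'\le1/2$, and the displayed function is $1/(2L)$-strongly convex. For every $\pi'$, it follows that

$$\hat h^*(\pi')\ge\hat h^*(\pi)+\langle v,\pi'-\pi\rangle+\frac1{4L}\|\pi'-\pi\|^2 .$$

Adding this inequality for two points $v,v'$ of the ball gives $\|\nabla\hat h(v)-\nabla\hat h(v')\|\le2L\|v-v'\|$. The constants $2L$ have average $L_*$, so the instance is $(L_*,r_*)$-smooth. ∎
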